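\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Hardness of Learning Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias, Reyzin, Srebro and Vardi proved that, assuming local pseudorandom
generators, regular expressions of size $N^\epsilon$ cannot be weakly learned in
polynomial time under the uniform distribution on $\bits^N$. We give a simpler
proof. After discarding all but a constant fraction of the generator's output,
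what remains is an exactly uniform sample labeled by a short expression. This
removes the invalid inputs of the original reduction, together with the second
expression, the case distinction and the error terms that they require. The
conclusion is also stronger: the same assumption excludes every
inverse-polynomial advantage, where the original theorem excludes constant
advantage.
\end{abstract}

\section{Introduction}

How much does it take to show that short regular expressions (REs) cannot be
learned from uniformly random examples? The main theorem of
\citet[Theorem~4.4]{ARSV25} derives this hardness from the security of
Goldreich's pseudorandom generator (PRG), even for improper learners that only
need a constant advantage over guessing. We give a short, self-contained proof
from the same assumption (Theorem~\ref{thm:main}), which also covers their
variants without the Kleene star (Corollary~\ref{cor:variants}).
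Table~\ref{table:comparison} compares the two arguments.

Each output bit of the generator is determined by a hyperedge, a tuple of $k$
\emph{distinct} positions in the seed. The original proof reads an input string
as $k$ positions. These may collide, and the collisions have to be dealt with in
the target expression, in the simulation and in the analysis. We instead fix $k$
disjoint sets of $2^\ell$ positions each, and keep a hyperedge only if its $j$-th
position lies in the $j$-th set for every $j$. A constant fraction of the
hyperedges survives. The possible survivors are in bijection with the whole cube
$\bits^{k\ell}$, so every input is valid.

\begin{table}[ht]
\centering\small
\caption{The two reductions, for seed length $n$ and learning advantage $\gamma$.}
\label{table:comparison}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{ARSV25} & This paper\\
\midrule
Usable hyperedges & all & a constant fraction\\
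Inputs encoding no hyperedge & a $\Theta(1/n)$ fraction & none\\
Target expression & lookup $\vee$ collision detector & lookup\\
Simulating an example & two cases & one rule\\
Error against random labels & at least $1/2-\gamma/4$ & exactly $1/2$\\
Advantage excluded & any constant & any inverse polynomial\\
\bottomrule
\end{tabular}
\end{table}

Cryptographic hardness of learning deterministic finite automata (DFAs) goes back
to \citet{KV94}, and \citet{DV21} obtained it under the uniform distribution from
local PRGs. Such results do not automatically transfer to REs, which can be
exponentially larger than equivalent DFAs \citep{GH15}. The recent lower bounds
of \citet{Var26} for juntas and decision trees are distribution-free and rest on
learning with errors, so they do not give the theorem either.

Our ingredients are known. Reading the input of a function as a hyperedge of
Goldreich's generator is the idea behind the weak pseudorandom functions of
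\citet{AR16}. We use the train-and-test distinguisher of \citet{DV21} and
\citet{ARSV25}, and our expression is the lookup part of the one in
\citet{ARSV25}, with a separate table for each block. Passing to a $k$-partite
subhypergraph at a constant-factor loss is a classical device \citep{EK68},
familiar also from color-coding \citep{AYZ95}. Our contribution is the
observation that applying this device first makes the treatment of collisions
unnecessary, and strengthens the theorem.

\section{REs and Regular Languages}

An RE over $\bits$ is built from $\emptyset$, the empty word and the letters
$0,1$ by union ($\vee$), concatenation and Kleene star ($^\star$). An empty union
stands for $\emptyset$. An RE $R$ \emph{represents} a function
$c:\bits^N\to\bits$ if the strings of length $N$ that it matches are exactly those
with $c(z)=1$. We write $[k]=\{1,\ldots,k\}$, and logarithms are in base two.

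\paragraph{Size of regular expressions.}
As in \citet{ARSV25}, the size $|R|$ counts atoms, unions and stars, while
concatenation and parentheses are free. The $q$-fold concatenation $R^q$ thus has
size $q|R|$. If the \emph{counting operator} is allowed, its size is
$|R|+\lceil\log q\rceil$ instead.

\section{Learning Model}

Let $\cC_N$ be a class of Boolean functions on $\bits^N$, for each $N$. A
randomized algorithm \emph{$\gamma$-weakly learns} $\cC_N$ under the uniform
distribution if the following holds for all large $N$ and all $c\in\cC_N$. From
independent examples $(z,c(z))$ with $z$ uniform in $\bits^N$, it produces with
probability at least $3/4$ a hypothesis $h:\bits^N\to\bits$ satisfying
\[
\Pr_z[h(z)\ne c(z)]\le \tfrac12-\gamma(N).
\]
The hypothesis need not belong to $\cC_N$. The algorithm is \emph{tractable} if
producing $h$ and evaluating $h$ both take time polynomial in $N$. By imposing a
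clock, with default answer $0$, we may assume that these time bounds hold
whatever labels the algorithm is given. Fixing the confidence at $3/4$ only makes
a hardness result stronger.

\section{Hardness of PAC Learning}

We first describe the target functions, and then show that they are hard to learn.

\subsection{Table lookups as regular expressions}

Let $k,\ell\ge1$ and $N\ge k\ell$. Split each $z\in\bits^N$ as $z=w_1\cdots w_k\,r$,
with blocks $w_j\in\bits^\ell$ and a suffix $r$. Given a predicate
$P:\bits^k\to\bits$ and a bit $x_{j,w}$ for each $(j,w)\in[k]\times\bits^\ell$, define
\begin{equation}\label{eq:target}
c_x(w_1\cdots w_k\,r)=P(x_{1,w_1},\ldots,x_{k,w_k}).
\end{equation}

\begin{lemma}[Table Lookup $\to$ RE Translation]\label{lem:re}
The function $c_x$ is represented by an RE of size $O(2^k k\,\ell\, 2^\ell)$.
\end{lemma}

\begin{proof}
Let $I_{j,b}$ be the union of the words $w\in\bits^\ell$ with $x_{j,w}=b$, and set
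\begin{equation}\label{eq:re}
R=\Bigl(\,\bigvee_{u\in P^{-1}(1)} I_{1,u_1}\cdots I_{k,u_k}\Bigr)(0\vee1)^\star .
\end{equation}
The branch $u$ matches a prefix of $w_1\cdots w_k\,r$ exactly when $x_{j,w_j}=u_j$
for all $j$, so $R$ represents $c_x$. There are at most $2^k$ branches, each with
$k$ factors of size at most $(\ell+1)2^\ell$.
\end{proof}

\subsection{Hardness under the uniform distribution}

\paragraph{Local pseudorandom generators.}
A \emph{hyperedge} is an ordered tuple $E=(i_1,\ldots,i_k)$ of distinct vertices
from $[n]$. For $x\in\bits^n$ put $x|_E=(x_{i_1},\ldots,x_{i_k})$. A challenge for
the generator of \citet{Gol00} with predicate $P$ is a list
$(E_1,y_1),\ldots,(E_m,y_m)$, where the $E_i$ are independent uniform hyperedges.
In the \emph{pseudorandom case}, $y_i=P(x|_{E_i})$ for one uniform seed
$x\in\bits^n$. In the \emph{random case}, $y$ is uniform in $\bits^m$. The seed, or
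the random $y$, is drawn independently of the hyperedges. The \emph{distinguishing
advantage} of an algorithm is the absolute difference between its probabilities
of accepting in the two cases. The following is the assumption of \citet{DV21}
and of \citet[Assumption~4.3]{ARSV25}.

\begin{assumption}[Local PRG Assumption]\label{ass:prg}
Each constant $s>1$ admits a constant $k$ and a predicate $P:\bits^k\to\bits$ for
which, with $m=n^s$, every probabilistic polynomial-time algorithm has
distinguishing advantage at most $1/3$ for large $n$.
\end{assumption}

\begin{theorem}[Uniform-Distribution Hardness of Weakly Learning REs]\label{thm:main}
Suppose that Assumption~\ref{ass:prg} holds, and let $\epsilon,d>0$ be constants.
Then no tractable algorithm $N^{-d}$-weakly learns, under the uniform distribution
on $\bits^N$, the functions represented by REs of size at most $N^\epsilon$. In
particular, none learns them $\gamma$-weakly for a constant $\gamma>0$.
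\end{theorem}

Besides Lemma~\ref{lem:re}, we need only Chebyshev's inequality: the fraction
$\hat p$ of successes in $q$ independent trials of success probability $p$ satisfies
\begin{equation}\label{eq:cheb}
\Pr\bigl[\,|\hat p-p|\ge\theta\,\bigr]\le \frac{1}{4q\theta^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cL$ is such a learner. For seed length $n$, assumed large
throughout, we run it in dimension $N=n^{\lceil 2/\epsilon\rceil}$. Fix an integer
$a\ge1$ such that $t=n^a$ is at least $N^d$ and at least the running time of $\cL$.
Take $k$ and $P$ from Assumption~\ref{ass:prg} for $s=3a+1$, so that $m=nt^3$.

\medskip\noindent\textbf{Aligned hyperedges.}
Let $\ell=\lfloor\log(n/k)\rfloor$, and name the first $k2^\ell\le n$ vertices by the
pairs $(j,w)\in[k]\times\bits^\ell$, in lexicographic order. Every seed $x$ now
defines a function $c_x$ by \eqref{eq:target}. As $k$ is constant,
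Lemma~\ref{lem:re} represents it by an RE of size $O(n\log n)\le n^2\le N^\epsilon$.

Call a hyperedge \emph{aligned} if it has the form $((1,w_1),\ldots,(k,w_k))$. These
vertices are distinct for every choice of $w_1,\ldots,w_k$, so aligned hyperedges
correspond bijectively to strings $w_1\cdots w_k\in\bits^{k\ell}$. A uniform
hyperedge is aligned with probability $p\ge(2^\ell/n)^k\ge(2k)^{-k}$. By
\eqref{eq:cheb}, with probability $1-o(1)$ the challenge contains at least
$pm/2\ge t+t^3$ aligned hyperedges.

\medskip\noindent\textbf{Distinguisher.}
Keep the first $t+t^3$ pairs $(E_i,y_i)$ with $E_i$ aligned, and reject if there are
fewer. Turn each into the example $(w_1\cdots w_k\,r,\;y_i)$, where $w_1\cdots w_k$
corresponds to $E_i$ and $r\in\bits^{N-k\ell}$ is fresh and uniform. Run $\cL$ on the
first $t$ examples to get $h$. Accept if and only if $h$ errs on at most a
$\frac12-\frac1{2t}$ fraction of the other $t^3$. This takes time polynomial in $n$.

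\medskip\noindent\textbf{Analysis.}
Condition on the set of indices $i$ with $E_i$ aligned, and suppose that it has at
least $t+t^3$ elements. In the pseudorandom case, fix $x$ as well. The kept
hyperedges are independent and uniform among the aligned ones, so the examples
are i.i.d.\ with inputs uniform in $\bits^N$. Given $h$, let $e$ be its error
probability on a fresh such example. By \eqref{eq:cheb}, its error on the $t^3$ test
examples differs from $e$ by less than $\frac1{2t}$, except with probability at
most $\frac1t$.

In the random case the labels are fair bits independent of the inputs, so
$e=\frac12$, and we accept with probability at most $\frac1t$. In the pseudorandom
case the labels are given by $c_x$, so $e\le\frac12-\frac1t$ with probability at
least $\frac34$, and we accept with probability at least $\frac34-\frac1t$. Removing
the conditioning, the distinguishing advantage is at least $\frac34-o(1)$, which
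contradicts Assumption~\ref{ass:prg}.
\end{proof}

The proof used the concept class only through the fact that it contains every
$c_x$. It therefore also gives the two variants in \citet{ARSV25}, now with
inverse-polynomial advantage, and the DFA theorem of \citet{DV21}.

\begin{corollary}[Other Representations]\label{cor:variants}
Theorem~\ref{thm:main} remains true for each of the following classes:
\begin{enumerate}
\item REs of size at most $4N$ with only union and concatenation;
\item REs of size at most $N^\epsilon$ with only union, concatenation and counting;
\item DFAs with at most $N^\epsilon$ states.
\end{enumerate}
\end{corollary}

\begin{proof}
Replace the last factor of \eqref{eq:re} by $(0\vee1)^{N-k\ell}$. Without counting
this factor has size at most $3N$, which gives the first item on taking
$\epsilon=1$. With counting it has size $O(\log n)$, which gives the second. For the
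third, a DFA computes $c_x$ by storing the bits $x_{j,w_j}$ of the completed blocks
and the part of the current block read so far, and ignoring everything after
block $k$. This takes $O(2^{k+\ell})=O(n)$ states.
\end{proof}

\subsection{Comparison to \texorpdfstring{\citet{ARSV25}}{Attias et al. (2025)}}

In the original proof, each of the $k$ blocks of the input ranges over all of
$[n]$. When two blocks agree, the challenge supplies no label. That proof bounds
the probability of such inputs, simulates them by a separate rule that labels
them $1$, constructs and measures a second expression that matches them, and
allows for their effect on the error in the random case. The second expression is
then rebuilt for the star-free variant. Here all of these steps are replaced by
the count of aligned hyperedges.

The change of target is also what permits the stronger conclusion. For $k\ge2$,
the original targets equal $1$ on the set $D$ of inputs whose first two blocks
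agree, and $D$ has measure $1/n$. For $b\in\bits$, let $h_b$ equal $1$ on $D$ and $b$
elsewhere. The errors of $h_0$ and $h_1$ sum to $1-1/n$, so one of them has
advantage at least $1/(2n)$. Choosing between them on $O(n^2)$ examples achieves
advantage $1/(4n)$. Those targets are therefore tractably learnable with
inverse-polynomial advantage, and no sharper analysis of them could prove
Theorem~\ref{thm:main}.

\section{Discussion and Open Questions}

The reduction works because the locality $k$, which is chosen after the learner,
costs only constant factors: about $2^k$ in the size of the expression, and at
most $(2k)^k$ in the number of hyperedges. Neither affects an exponent of $n$.

\citet{ARSV25} ask whether plain REs can be tractably learned under the uniform
distribution when membership queries are allowed. Our argument does not address
this question. The functions $c_x$ have small DFAs, so the algorithm of
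\citet{Ang87} learns them with queries, and a hardness proof in that model would
need different targets.

\end{document}
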